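\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\large\textbf{Sharp rates of noise truncation in optimal control\\
for infinite dimensional SDEs}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
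We consider a stochastic differential equation in a Hilbert space whose drift is
controlled from a bounded, possibly non-convex, set. The data and their state
derivatives are Lipschitz. The noise is a continuous martingale whose random covariance
is dominated by a nuclear operator with eigenvalues of order $k^{-1-2a}$. Keeping $n$
modes of the noise, with the same admissible controls, changes the state by
$O(n^{-a})$. We prove that the worst-case change of the optimal cost has the exact
exponent $a+\min\{a,b,1/2\}$, where $b$ is the decay exponent of the entropy numbers of
the control set. For additive noise and a control set of finite Gaussian width the error
is found up to constants. The same estimates bound the eigenvalues of the covariance
density of the martingale part of the adjoint backward equation.
\end{abstract}

\section{Introduction}\label{sec1}
Our object is the controlled stochastic differential equation (SDE)
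\begin{equation}\label{sde}
\left\{\begin{array}{l}
dX(t)=F(X(t),u(t))\,dt+G(X(t))\,dM(t),\quad 0\le t\le 1,\\
X(0)=x_0,
\end{array}\right.
\end{equation}
in a separable Hilbert space $K$, together with the cost functional
\begin{equation}\label{cost}
J(u;M)=\E\Big[\int_0^1\ell(X(t),u(t))\,dt+h(X(1))\Big].
\end{equation}
Al-Hussein \cite{AH12} obtained the maximum principle for this problem with a non-convex
control domain $U$. In his setting $M$ is a continuous martingale whose covariance
density $\Q(t)$ may depend on the past in any way, subject to $\Q(t)\le\Q$ for a fixed
nuclear operator $\Q$. He uses this bound to estimate stochastic integrals. The bound
also singles out the directions in which the noise can be large, and so it suggests a
question. How much does the optimal cost change if $M$ is replaced by its projection
$P_nM$ onto the first $n$ eigenvectors of $\Q$?

Suppose that the eigenvalues of $\Q$ are of order $k^{-1-2a}$, $a>0$. The state then
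changes by $O(n^{-a})$. For a $\Q$-Wiener process and no control, expectations of smooth
functions change by $O(n^{-2a})$, in accordance with the rule that the weak rate is twice
the strong rate \cite{HM}. We assume that $U$ is bounded, that $G$ takes values in the
bounded operators, and that the data and their state derivatives are Lipschitz. The
admissible controls are the same for $M$ and $P_nM$. Theorem~\ref{main} shows that the
worst-case error in the optimal cost then has the exponent
\[
a+\min\{a,\;b,\;\tfrac12\},
\]
where $b$ is the decay exponent of the entropy numbers of $U$. For a finite dimensional
control domain $b=\infty$. In that case the exponent is doubled, uniformly over all
dominated martingales, if and only if $a\le1/2$.

For constant $G$ and $U$ of finite Gaussian width, Theorem~\ref{main2} gives the exact
order of the error. It is $n^{-2a}$ for $a<1/2$, $n^{-1}\log n$ for $a=1/2$, and
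$n^{-a-1/2}$ for $a>1/2$. In the last case the condition on $U$ is also necessary.

The threshold $1/2$ is explained by the adjoint backward SDE (BSDE) of \cite{AH12}. Its
martingale part is $\int Z\,dM+N$, with $N$ orthogonal to $M$. Under the assumptions
above we show that the covariance density of this martingale inherits the eigenvalue
decay of $\Q$, up to an arbitrarily small loss in the exponent, as long as
$a\le\min\{b,1/2\}$. This holds however large the filtration is. For $a>1/2$ it fails: in
Example~\ref{ex2} the noise is one dimensional, and yet the eigenvalues belonging to $N$
are at least $m^{-2}$ up to logarithms.

The closest earlier result that we know is that of Harms and M\"uller \cite{HM}. They
prove the doubled rate for the truncation of multiplicative Wiener noise in uncontrolled
evolution equations, by means of the Kolmogorov equation. Related results are in
\cite{CJK} for Galerkin approximations and in \cite{CU} for changes of the covariance in
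the Burgers equation. Br\'ehier, Hairer and Stuart \cite{BHS} use instead a Taylor
expansion in the noise, whose first order term vanishes when the discarded modes are
independent of the others. These works allow an unbounded operator in the drift, which
\eqref{sde} does not have. On the other hand, \eqref{sde} has no Kolmogorov equation, and
the first order term does not vanish, because both $\Q(t)$ and $u(t)$ may react to the
discarded modes. We are not aware of an earlier rate better than the strong one in this
setting.

To bound the first order term we approximate the solution and its linearization by
functions of a discrete random variable of small entropy. The scheme uses mode-dependent
time steps, as in M\"uller-Gronbach and Ritter \cite{MR}, and samples the control in the
multilevel manner of Heinrich \cite{He}. We then apply a martingale version of the
information bound of Russo and Zou \cite{RZ}, chained as in Asadi, Abbe and Verd\'u
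\cite{AAV}. For additive noise we use Fernique's functional and its tensorization by Liu
\cite{Liu}; see also van Handel \cite{vH}. The link between maximal covariance with a
Gaussian vector and the trace of the volatility of a martingale appears in \cite{BBHK}.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} states the problem.
Section~\ref{sec4} contains the estimates. The exponent is determined in
Section~\ref{sec5}. Section~\ref{sec6} treats additive noise and ends with examples.

\section{Preliminary notation}\label{sec2}
We work on $[0,1]$; other horizons reduce to this one by a linear change of time. As in
\cite{AH12}, the filtration $\{\mathcal F_t\}$ is continuous, meaning that square
integrable martingales have continuous versions. It satisfies the usual conditions. Let
$K$ be infinite dimensional, let $(e_k)$ be an orthonormal sequence in $K$, and put
\[
\Q=\sum_k\lambda_k\,e_k\otimes e_k,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,\qquad
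\rho_n=\sum_{k>n}\lambda_k<\infty .
\]
A square integrable $K$-valued martingale $M$ with $M(0)=0$ has \emph{covariance density}
$\Q(t)$ if its tensor quadratic variation is $\int_0^t\Q(s)\,ds$. It is \emph{dominated}
by $\Q$ if $\Q(t)\le\Q$, and then $M=\sum_kM^ke_k$. Let $P_n$ be the orthogonal projection
onto the span of $e_1,\dots,e_n$. The martingales $P_nM$ and $M-P_nM$ are dominated by
$P_n\Q$ and $\Q-P_n\Q$ respectively.

We write $L(K)$ for the bounded operators and $L_q(K)$ for the Schatten classes. Norms of
vectors and operators are denoted by $|\cdot|$, and the norm of $L^r(\Omega)$ by
$\|\cdot\|_r$. Let $2\le q,r<\infty$, and let $E$ be $K$ or $L_q(K)$. The space $E$ is
2-uniformly smooth \cite{TJ}. Hence, for $E$-valued martingale differences $d_i$ and
progressive processes $g_k$,
\begin{align}
\Big\|\sum_id_i\Big\|_r^2&\le C\sum_i\|d_i\|_r^2,\label{mart1}\\
\Big\|\sum_k\int_0^1g_k\,dM^k\Big\|_r^2&\le C\sum_k\lambda_k\int_0^1\|g_k(t)\|_r^2\,dt,
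\label{mart2}
\end{align}
with $C=C(q,r)$. The first is the martingale type 2 inequality. For the second, write
$M=\int\Q^{1/2}(t)\,dW$ on an extension of the probability space. Burkholder's inequality
in $E$ (see \cite[Section~4]{NVW} for both inequalities) bounds the left side by
$C\int_0^1\|\,|g\Q^{1/2}(t)|_\gamma\|_r^2\,dt$, where $ge_k=g_k$ and $|\cdot|_\gamma$ is
the $\gamma$-radonifying norm. Covariance domination and type 2 give
$|g\Q^{1/2}(t)|_\gamma^2\le|g\Q^{1/2}|_\gamma^2\le C\sum_k\lambda_k|g_k|^2$.

Let $U$ be a nonempty bounded subset of a Hilbert space. Its \emph{entropy number}
$\varepsilon_k(U)$ is the infimum of the radii for which $2^k$ closed balls centred in
$U$ cover $U$. We put
\[
b(U)=\sup\{\beta\ge0:\ \varepsilon_k(U)=O(k^{-\beta})\},\qquad
w(U)=\sup_\gamma\,\E\sup_{v\in U}\ip{v}{\gamma},
\]
where $\gamma$ runs over the standard Gaussian vectors of finite dimensional subspaces.
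The number $w(U)$ is the \emph{Gaussian width}. If $U$ is finite dimensional, then
$b(U)=\infty$ and $w(U)<\infty$.

\section{Formulation of the control problem}\label{sec3}
Let $U$ be a nonempty subset of a separable Hilbert space $\mathcal O$. A control is
\emph{admissible} if it is predictable and $U$-valued. Let $M$ be dominated by $\Q$, and
let $F:K\times U\to K$, $G:K\to L(K)$, $\ell:K\times U\to\mathbb R$ and
$h:K\to\mathbb R$. The assumptions involve a constant $\kappa\ge1$.

\medskip\noindent
(E1) $F,G,\ell,h$ are Fr\'echet differentiable in $x$. These mappings and their
$x$-derivatives are $\kappa$-Lipschitz in $(x,u)$. The quantities $|x_0|$, $|F(0,u)|$,
$|G(0)|$, $|\ell(0,u)|$, $\operatorname{diam}U$ and $\tr\Q$ are at most $\kappa$.

\medskip\noindent
(E2) For some $\beta\in(0,1/2)$ and all $k\ge1$, we have
$\lambda_k\le\kappa k^{-1-2\beta}$ and $\varepsilon_k(U)\le\kappa k^{-\beta}$.

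\medskip
Assumption (E1) is in force throughout. It asks for more regularity in $x$ than
\cite{AH12}, where moreover $G(x)$ and $U$ may be unbounded. Under (E1), equation
\eqref{sde} has a unique solution, with moments of all orders. Positive constants $C,c$
depend only on $\kappa$ and on the exponents in use. In particular they do not depend on
the filtration, the martingale or the control.

Put $J^*(M)=\inf_uJ(u;M)$. For fixed $\Q$, $U$ and $\kappa$ define
\[
\Err_n=\sup|J^*(M)-J^*(P_nM)| ,
\]
the supremum being over all filtered spaces, all $M$ dominated by $\Q$ and all data
satisfying (E1). Let $\Err_n^0$ be the same supremum with $G$ required to be constant.
Both infima are taken over the same controls: we truncate the noise in the equation and
keep the filtration.

Fix an admissible control. With the Hamiltonian
\[
H(t,x,u,y,z)=\ell(x,u)+\ip{F(x,u)}{y}+\ip{G(x)\Q^{1/2}(t)}{z}_{L_2},
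\]
the adjoint equation of \cite{AH12} is
\begin{equation}\label{bsde}
-dY=\nabla_xH(t,X,u,Y,Z\Q^{1/2}(t))\,dt-Z\,dM-dN,\qquad Y(1)=\nabla h(X(1)).
\end{equation}
Here $N$ and $M\otimes N$ are martingales and $N(0)=0$. The driver is Lipschitz in
$(y,z)$, so there is a unique square integrable solution $(Y,Z,N)$; see \cite{AH09} and
\cite[Theorem~5.1]{AH12}. Set
\[
\Y(t)=\int_0^tZ\,dM+N(t).
\]
Let $\Gamma(t)$ be the density of the absolutely continuous part of the tensor quadratic
variation of $\Y$, and let $\mu_1(t)\ge\mu_2(t)\ge\cdots$ be its eigenvalues.

For a square integrable $K$-valued martingale $\Lambda$ with $\Lambda(0)=0$, let $p$ solve
\begin{equation}\label{lin}
p(t)=\Lambda(t)+\int_0^tF_x(X,u)p\,ds+\int_0^t(G_x(X)p)\,dM .
\end{equation}
The first variation of the cost in the direction $\Lambda$ is
\[
\I(\Lambda)=\E\Big[\int_0^1\ell_x(X,u)p\,dt+\ip{\nabla h(X(1))}{p(1)}\Big].
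\]

\section{Estimates}\label{sec4}
The first two lemmas express the eigenvalues $\mu_k$ and the truncation error through
$\I$.

\begin{lem}\label{dual}
We have $\I(\Lambda)=\E\ip{\Y(1)}{\Lambda(1)}$. For every $m$ there is a $\Lambda$ whose
covariance density is an orthogonal projection of rank at most $m$ and for which
$\I(\Lambda)=\E\int_0^1\sum_{k\le m}\mu_k^{1/2}\,dt$.
\end{lem}
\begin{proof}
Apply It\^o's formula to $\ip Yp$. Since $N$ is orthogonal to $M$, the finite variation
part consists of the bracket of $\Y$ with $\Lambda$ and the time integral of
\[
-\ip{\nabla_xH}{p}+\ip{Y}{F_xp}+\ip{(G_xp)\Q^{1/2}(t)}{Z\Q^{1/2}(t)}_{L_2}=-\ell_xp .
\]
The local martingale part is a martingale, because $\sup|Y|$ and $\sup|p|$ are square
integrable. This gives the identity.

Let $O$ be a predictable set with Lebesgue-null sections which carries the singular part
of the bracket of $\Y$. Choose predictable orthonormal eigenvectors $v_k$ of $\Gamma$, and
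put $\Psi=1_{O^c}\sum_{k\le m,\,\mu_k>0}\mu_k^{-1/2}v_k\otimes v_k$. Then
$\Lambda=\int\Psi\,d\Y$ has covariance density $\Psi\Gamma\Psi$, and its bracket with $\Y$
is $\int\tr(\Psi\Gamma)\,dt$.
\end{proof}

\begin{lem}\label{taylor}
Let $\bar X$ and $\bar\I$ be the state and the first variation for the noise $P_nM$ and
the same control. Put $\Lambda_n=\int G(\bar X)\,d(M-P_nM)$. Then
\[
\sup_t\|X(t)-\bar X(t)\|_4\le C\rho_n^{1/2},\qquad
|J(u;M)-J(u;P_nM)-\bar\I(\Lambda_n)|\le C\rho_n .
\]
\end{lem}
\begin{proof}
We have
\[
X-\bar X=\Lambda_n+\int(F(X,u)-F(\bar X,u))\,dt+\int(G(X)-G(\bar X))\,dM .
\]
The first bound follows from \eqref{mart2} and Gronwall's inequality. Let $\bar p$ solve
\eqref{lin} for $\bar X$, $P_nM$ and $\Lambda_n$. Then $X-\bar X-\bar p$ solves the same
linear equation with $\Lambda_n$ replaced by
\[
\int r_1\,dt+\int r_2\,d(P_nM)+\int(G(X)-G(\bar X))\,d(M-P_nM),
\]
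where the Taylor remainders satisfy $|r_i|\le\kappa|X-\bar X|^2$. Each of the three terms
has $L^2$ norm at most $C\rho_n$, so $\sup_t\|X-\bar X-\bar p\|_2\le C\rho_n$. Expanding
$\ell$ and $h$ in the same way gives the second bound.
\end{proof}

We now assume (E2) and construct the discrete approximation. Let $R$ be a power of two and
let $\mathbb D=\{1,2,4,\dots,R\}$. Multiples of $1/R$ are called \emph{grid times}. For
each integer $k\le R$, let $\D_k$ be the partition of $[0,1)$ into dyadic intervals
$I=[I^-,I^+)$ of common length $|I|\in(k/(2R),k/R]$. Let $[t]_k$ be the largest endpoint of
$\D_k$ not exceeding $t$, and put $[t]_k=0$ for $k>R$. Then
$t-[t]_k\le\eta_k:=\min\{1,k/R\}$. Since $0<\beta<1/2$,
\begin{equation}\label{sums}
\sum_{k\ge1}\lambda_k\eta_k\le CR^{-2\beta},\qquad
\sum_{k\in\mathbb D}k^{-\beta}\eta_k^{1/2}\le CR^{-\beta},\qquad
\sum_{k\in\mathbb D}k^{-\beta}\le C .
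\end{equation}

Choose Borel maps $\pi_k:U\to U$, each with at most $2^k$ values, such that
$|v-\pi_kv|\le2\kappa k^{-\beta}$. For every dyadic interval $I$ take a time $\theta_I$
uniformly distributed on $I$. These times are independent of each other and of the
original probability space. We adjoin them to $\mathcal F_0$, which affects neither
martingales nor their brackets. For $k\le R$ and $I\in\D_k$, let $\Delta_{k,I}$ be the
increment $M^k(I^+)-M^k(I^-)$ rounded to a nearest multiple of $R^{-3}$.

Let $\A_R$ be the discrete random variable which lists
\begin{itemize}
\item $\Delta_{k,I}$, for $k\le R$ and $I\in\D_k$;
\item $[\theta_I]_1$, $\pi_ku(\theta_I)$ and, if $k>1$, $\pi_{k/2}u(\theta_I)$, for
$k\in\mathbb D$ and $I\in\D_k$.
\end{itemize}
Its Shannon entropy satisfies
\begin{equation}\label{entropy}
\Ent(\A_R)\le CR\log^2(2R).
\end{equation}
Indeed, the first list has at most $CR\log(2R)$ entries. Each $R^3\Delta_{k,I}$ is an
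integer with first absolute moment at most $CR^3$, and so has entropy at most
$C\log(2R)$. In the second list, each $k\in\mathbb D$ contributes $R/k$ entries with at
most $8^k$ values each.

We shall approximate the $E$-valued equation
\begin{equation}\label{gen}
V(t)=\Xi(t)+\int_0^tf(X,V,u)\,ds+\sum_k\int_0^tg_k(X,V)\,dM^k
\end{equation}
in $L^r(\Omega)$, in two cases.

\medskip\noindent
(A) $E=K$, $r=4$, $\Xi=x_0$, $f(x,V,v)=F(V,v)$ and $g_k(x,V)=G(V)e_k$. Here $V=X$.

\medskip\noindent
(B) $E=K$ or $L_q(K)$, $r=2$, $f(x,V,v)=F_x(x,v)V$ and $g_k(x,V)=B_k(x)V$, where
$B_k(x)y=(G_x(x)y)e_k$. The process $\Xi$ is adapted and c\`adl\`ag, with
$\sup_t\|\Xi(t)\|_4\le C$ and $\int_0^1\|\Xi(t)-\Xi([t]_k)\|_2^2\,dt\le C\eta_k$ for all
$k$.

\medskip\noindent
In both cases Picard iteration and \eqref{mart2} give a unique solution, and
\begin{equation}\label{apriori}
\sup_t\|V(t)\|_4\le C,\qquad
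\Big(\int_0^1\|V(t)-V([t]_k)\|_r^r\,dt\Big)^{1/r}\le C\eta_k^{1/2}.
\end{equation}
Put $f_1(x,V,v)=f(x,V,\pi_1v)$ and, for $k\in\mathbb D$ with $k>1$,
\[
f_k(x,V,v)=f(x,V,\pi_kv)-f(x,V,\pi_{k/2}v).
\]
Since $F$ and $F_x$ are Lipschitz in $v$,
\begin{equation}\label{coef}
\begin{split}
&|f_k|\le Ck^{-\beta}(1+|V|),\qquad
\Big|f-\sum_{k\in\mathbb D}f_k\Big|\le CR^{-\beta}(1+|V|),\qquad |g_k|\le C(1+|V|),\\
&|f_k(x,V,v)-f_k(x',V',v)|\le Ck^{-\beta}|V-V'|+C|V|\,|x-x'|,\\
&|g_k(x,V)-g_k(x',V')|\le C|V-V'|+C|V|\,|x-x'| .
\end{split}
\end{equation}
The terms containing $|x-x'|$ are absent in case (A).

For a grid time $t$, let $\sum_I$ denote the sum over $I\in\D_k$ with $I^+\le t$. Define
recursively
\begin{equation}\label{scheme}
\begin{split}
\hat V(t)=\Xi(t)&+\sum_{k\in\mathbb D}\sum_I|I|\,
f_k\big(\hat X(\theta_I),\hat V(I^-),u(\theta_I)\big)\\
&+\sum_{k\le R}\sum_Ig_k\big(\hat X(I^-),\hat V(I^-)\big)\Delta_{k,I},
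\end{split}
\end{equation}
and put $\hat V(s)=\hat V([s]_1)$ between grid times. Here $\hat X$ is the process $\hat V$
of case (A), where the first argument of $f_k$ and $g_k$ plays no role. Both processes
are adapted, and $\hat X$ is a function of $\A_R$. In case (B) the recursion is linear,
and its coefficients are bounded operators determined by $\A_R$.

\begin{lem}\label{approx}
Assume (E2). At grid times, $\|V(t)-\hat V(t)\|_r\le CR^{-\beta}$ in case (A), and
$\|V(t)-\hat V(t)\|_r\le CR^{-\beta}\log(2R)$ in case (B).
\end{lem}
\begin{proof}
The computation is made first in case (A) and then in case (B). In the latter we may
therefore use
\begin{equation}\label{caseA}
\|X(s)-\hat X(s)\|_4\le CR^{-\beta},\qquad
\|X(s)-\hat X([s]_k)\|_4\le C(\eta_k^{1/2}+R^{-\beta})
\end{equation}
for all $s$. Let $\delta=R^{-\beta}$ in case (A) and $\delta=R^{-\beta}\log(2R)$ in case
(B). Let $D(s)$ be the maximum of $\|V-\hat V\|_r$ over the grid times not exceeding $s$,
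and put $\varphi_k(s)=f_k(X(s),V(s),u(s))$. At a grid time $t$ we have
$V(t)-\hat V(t)=T_1+\dots+T_6$, where
\begin{align*}
T_1&=\int_0^t\Big(f(X,V,u)-\sum_{k\in\mathbb D}\varphi_k\Big)ds
 +\sum_{k\in\mathbb D}\int_{[t]_k}^t\varphi_k\,ds,\\
T_2&=\sum_{k\in\mathbb D}\sum_I\Big(\int_I\varphi_k\,ds-|I|\varphi_k(\theta_I)\Big),\\
T_3&=\sum_{k\in\mathbb D}\sum_I|I|\Big(\varphi_k(\theta_I)
 -f_k\big(\hat X(\theta_I),\hat V(I^-),u(\theta_I)\big)\Big),\\
T_4&=\sum_{k\ge1}\int_{[t]_k}^tg_k(X,V)\,dM^k,\\
T_5&=\sum_{k\le R}\int_0^{[t]_k}\Big(g_k(X(s),V(s))
 -g_k\big(\hat X([s]_k),\hat V([s]_k)\big)\Big)dM^k(s),\\
T_6&=\sum_{k\le R}\sum_Ig_k\big(\hat X(I^-),\hat V(I^-)\big)
 \big(M^k(I^+)-M^k(I^-)-\Delta_{k,I}\big).
\end{align*}
We use \eqref{sums}, \eqref{apriori} and \eqref{coef} throughout. They give
$\|\varphi_k(s)\|_r\le Ck^{-\beta}$ and hence $\|T_1\|_r\le CR^{-\beta}$. Together with
\eqref{mart2} they give $\|T_4\|_r\le CR^{-\beta}$.

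For fixed $k$, the terms of $T_2$ are independent and centred given the original
probability space. There are at most $1/\eta_k$ of them, each of norm at most
$C\eta_kk^{-\beta}$. By \eqref{mart1},
\[
\|T_2\|_r\le C\sum_{k\in\mathbb D}k^{-\beta}\eta_k^{1/2}\le CR^{-\beta}.
\]

In $T_3$, the bracket has norm at most
\[
Ck^{-\beta}\big(\|V(\theta_I)-V(I^-)\|_r+D(I^-)\big)
+C\|V(\theta_I)\|_4\|X(\theta_I)-\hat X(\theta_I)\|_4 .
\]
The time $\theta_I$ is independent of $X$, of $V$ and of the restriction of $\hat X$ to
$I$, taken together, because it first enters \eqref{scheme} at time $I^+$. Thus the last
product, which occurs only in case (B), is at most $CR^{-\beta}$ by \eqref{caseA}.
Jensen's inequality and \eqref{apriori} give
$\sum_I|I|\,\|V(\theta_I)-V(I^-)\|_r\le C\eta_k^{1/2}$. As $\mathbb D$ has $\log_2(2R)$
elements,
\[
\|T_3\|_r\le C\delta+C\int_0^tD(s)\,ds .
\]

By \eqref{mart2}, and by \eqref{caseA} in case (B),
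\begin{align*}
\|T_5\|_r^2&\le C\sum_{k\le R}\lambda_k\int_0^t
\big(\|V(s)-V([s]_k)\|_r^2+D(s)^2+\eta_k+R^{-2\beta}\big)ds\\
&\le CR^{-2\beta}+C\int_0^tD(s)^2ds .
\end{align*}
Finally, at most $R$ pairs $(k,I)$ share a left endpoint, and each rounding error is at
most $R^{-3}$. Hence $\|T_6\|_r\le CR^{-1}(1+\int_0^tD\,ds)$.

Altogether $D(t)^2\le C\delta^2+C\int_0^tD(s)^2ds$. The right side involves only grid
times before $t$, so $D$ is finite by induction. Gronwall's inequality completes the
proof.
\end{proof}

The next lemma concerns integrands which are not adapted. For a step process $\phi$, the
symbol $\int\ip{\phi}{d\Lambda}$ means the pathwise finite sum.

\begin{lem}\label{info}
Let $\Lambda$ have covariance density $\sigma^2$, with $\sigma\ge0$. Let $\A$ be a
discrete random variable of finite entropy, and let $\phi$ be a $K$-valued step process
on a fixed grid whose values are functions of $\A$. If $\int_0^1\ip{\phi}{d\Lambda}$ is
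integrable, then
\[
\Big|\E\int_0^1\ip{\phi}{d\Lambda}\Big|^2\le2\Ent(\A)\;\E\int_0^1|\sigma\phi|^2dt ,
\]
provided the last expectation is finite.
\end{lem}
\begin{proof}
Let $\phi_\alpha$ be the deterministic function that corresponds to the value $\alpha$ of
$\A$, and let $P_\alpha$ be the probability of this value. Put
$S_\alpha=\int_0^1\ip{\phi_\alpha}{d\Lambda}$ and
$v_\alpha=\int_0^1|\sigma\phi_\alpha|^2dt$. Since $\Lambda$ is continuous,
$\E\exp(zS_\alpha-z^2v_\alpha/2)\le1$ for real $z$. Therefore
\[
\E\big[P_{\A}\exp(zS_{\A}-z^2v_{\A}/2)\big]
\le\sum_\alpha P_\alpha\,\E\exp(zS_\alpha-z^2v_\alpha/2)\le1 .
\]
Jensen's inequality gives $z\,\E S_{\A}\le\Ent(\A)+z^2\,\E v_{\A}/2$. It remains to
optimize over $z$.
\end{proof}

The Cauchy--Schwarz inequality would give the bound $Cm^{1/2}$ in the following lemma.
The gain of almost $m^{-\beta}$ is our main estimate.

\begin{lem}\label{key}
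Assume (E2), and let $m\ge1$. Suppose that $\Lambda$ has covariance density $\sigma^2$,
$\sigma\ge0$, with
\[
|\sigma(t)|_{L(K)}\le\Theta(t),\qquad|\sigma(t)|_{L_2}\le m^{1/2}\Theta(t),\qquad
\sup_t\|\Theta(t)\|_4\le1 .
\]
Then $|\I(\Lambda)|\le C_\nu\,m^{1/2-\beta+\nu}$ for every $\nu>0$.
\end{lem}
\begin{proof}
Adjoining the running cost to the state as one more coordinate leaves $\I(\Lambda)$
unchanged and only enlarges $\kappa$. So let $\ell=0$. Put
$\delta_R=R^{-\beta}\log(2R)$.

For $1\le i\le R$, let $\Phi_i\in L(K)$ map $y\in K$ to the value at time $1$ of the
linear recursion \eqref{scheme} with $\Xi=y1_{[i/R,1]}$. Define
\[
\phi_R(s)=\Phi_i^*\,\nabla h(\hat X(1))\qquad\text{for }s\in((i-1)/R,\,i/R].
\]
This step process is a function of $\A_R$. We apply case (B) of Lemma~\ref{approx} twice.

First take $E=K$ and $\Xi=m^{-1/2}\Lambda$, which is allowed by the
Burkholder--Davis--Gundy inequality. Then $V=m^{-1/2}p$, and by linearity
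\[
m^{1/2}\,\hat V(1)=\sum_{i=1}^R\Phi_i\big(\Lambda(i/R)-\Lambda((i-1)/R)\big).
\]
Since $\nabla h$ is bounded and Lipschitz, $\int_0^1\ip{\phi_R}{d\Lambda}$ is integrable
and
\begin{equation}\label{tail}
\Big|\I(\Lambda)-\E\int_0^1\ip{\phi_R}{d\Lambda}\Big|\le Cm^{1/2}\delta_R .
\end{equation}

Next fix $q\ge2$ and $s\in(0,1]$. Interpolation gives
$|\sigma(s)|_{L_q}\le m^{1/q}\Theta(s)$. Take $E=L_q(K)$ and
$\Xi=m^{-1/q}\sigma(s)1_{[s,1]}$. This is allowed, since $\Xi(t)\ne\Xi([t]_k)$ only on a
set of measure at most $\eta_k$. The solution $V^s$ of \eqref{gen} does not depend on
$R$, while $\hat V^s(1)=m^{-1/q}\Phi_i\sigma(s)$ for $s\in((i-1)/R,i/R]$. The $L_q$ norm
dominates the operator norm, so
\[
\big\|\sigma(s)\phi_R(s)-m^{1/q}\,V^s(1)^*\nabla h(X(1))\big\|_2\le Cm^{1/q}\delta_R .
\]
With the convention $\phi_{1/2}=0$, it follows that for every $R=1,2,4,\dots$
\[
\|\sigma(s)(\phi_R(s)-\phi_{R/2}(s))\|_2\le Cm^{1/q}\delta_R .
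\]

Apply Lemma~\ref{info} to $\phi_R-\phi_{R/2}$ and $\A=(\A_R,\A_{R/2})$, or to $\A=\A_1$ if
$R=1$. By \eqref{entropy},
\[
\Big|\E\int_0^1\ip{\phi_R-\phi_{R/2}}{d\Lambda}\Big|
\le Cm^{1/q}R^{1/2-\beta}\log^2(2R).
\]
Sum this over the powers of two $R\le m$, and use \eqref{tail} for the largest of them.
The result is $|\I(\Lambda)|\le Cm^{1/2-\beta+1/q}\log^2(2m)$. Now choose $q>1/\nu$.
\end{proof}

\section{Rate of convergence of the optimal cost}\label{sec5}
We begin with upper bounds, which hold for each control separately.

\begin{thm}\label{upper}
Suppose (E1)--(E2), and let $\nu>0$. For every $M$ dominated by $\Q$, every admissible
$u$ and all $n,m\ge1$,
\begin{align}
|J(u;M)-J(u;P_nM)|&\le C_\nu\,(n\lambda_{n+1}+\rho_n)^{1/2}\,n^{-\beta+\nu},
\label{up1}\\
\E\int_0^1\mu_m^{1/2}(t)\,dt&\le C_\nu\,m^{-1/2-\beta+\nu}.\label{up2}
\end{align}
\end{thm}
\begin{proof}
The martingale $M-P_nM$ is dominated by $\Q-P_n\Q$. Hence the covariance density
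$\sigma^2$ of $\Lambda_n$ satisfies
\[
|\sigma|_{L(K)}\le|G(\bar X)|\,\lambda_{n+1}^{1/2},\qquad
|\sigma|_{L_2}\le|G(\bar X)|\,\rho_n^{1/2}.
\]
After division by $C(\lambda_{n+1}+\rho_n/n)^{1/2}$, the martingale $\Lambda_n$ satisfies
the hypotheses of Lemma~\ref{key} with $m=n$. Applied to the system driven by $P_nM$, that
lemma bounds $|\bar\I(\Lambda_n)|$ by the right side of \eqref{up1}. Since
$\rho_n\le C\rho_n^{1/2}n^{-\beta}$, Lemma~\ref{taylor} gives \eqref{up1}.

For \eqref{up2}, apply Lemma~\ref{key} to the martingale of Lemma~\ref{dual}, and use
$m\mu_m^{1/2}\le\sum_{k\le m}\mu_k^{1/2}$.
\end{proof}

In particular, a control which is optimal for $P_nM$ is optimal for $M$ up to twice the
right side of \eqref{up1}. We turn to lower bounds.

\begin{lem}\label{lower}
For every $n$ and every 1-Lipschitz map $g:U\to\mathbb R^n$,
\[
\Err_n^0\ge c\,\lambda_{3n}^{1/2}\sum_{k\le n}\lambda_k^{1/2},\qquad
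\Err_n^0\ge c\,\lambda_{2n}^{1/2}\,w(g(U)),\qquad
\Err_n^0\ge c\,(n\lambda_{2n})^{1/2}\varepsilon_n(U).
\]
\end{lem}
\begin{proof}
Take $x_0=0$, $F=0$ and $G=\Id$, so that $X=M$. Let $W^1,\dots,W^n$ be independent
Brownian motions.

For the first bound, choose orthonormal vectors $\tilde e_1,\dots,\tilde e_n$ in the span
of $e_{n+1},\dots,e_{3n}$. Take $\ell=0$ and
\[
M^\pm=2^{-1/2}\sum_{k\le n}\big(\lambda_k^{1/2}e_k\pm\lambda_{3n}^{1/2}\tilde e_k\big)W^k,
\qquad
h(x)=c\sum_{k\le n}\frac{\ip x{e_k}\ip x{\tilde e_k}}{1+|x|^2}.
\]
Both martingales are dominated by $\Q$, by the inequality $(y\pm z)^2/2\le y^2+z^2$. The
function $h$ satisfies (E1) for an absolute constant $c$. We have $P_nM^+=P_nM^-$, whereas
\[
J^*(M^\pm)=\pm\frac c2\,\lambda_{3n}^{1/2}\sum_{k\le n}\lambda_k^{1/2}\,
\E\frac{W^k(1)^2}{1+|M^+(1)|^2}.
\]
By the Cauchy--Schwarz inequality each expectation is at least $2/(\pi(1+\kappa))$. So one
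of the two martingales gives the required error.

For the second bound, identify $\mathbb R^n$ with the span of $e_{n+1},\dots,e_{2n}$, and
translate $g$ so that $0\in g(U)$. Take $h=0$ and
\[
M=\lambda_{2n}^{1/2}\sum_{k\le n}e_{n+k}W^k,\qquad
\ell(x,v)=-c\,\frac{\ip{g(v)}{x}}{(1+|x|^2)^{1/2}} .
\]
Then $J^*(P_nM)=0$. Put $\psi(x)=\sup_v\ip{g(v)}x\ge0$. Choosing near maximizers from a
countable dense subset of $U$, we get
\[
-J^*(M)=c\int_0^1\E\frac{\psi(M(t))}{(1+|M(t)|^2)^{1/2}}\,dt .
\]
The function $\psi$ is positively homogeneous, and the length of $M(t)$ is independent of
its direction. The Cauchy--Schwarz inequality and the equivalence of Gaussian moments give
\[
\E\frac{|M(t)|}{(1+|M(t)|^2)^{1/2}}\ge\frac{(\E|M(t)|^{1/2})^2}{(1+\kappa)^{1/2}}
\ge c\,\E|M(t)| .
\]
Thus $-J^*(M)\ge c\int_0^1\E\psi(M(t))\,dt\ge c\lambda_{2n}^{1/2}w(g(U))$.

For the third bound, let $0<\varrho<\varepsilon_n(U)$. Then $U$ contains $2^n$ points at
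mutual distances greater than $\varrho$. Map them onto the set
$\{\pm\varrho/(2\sqrt n)\}^n$, which has diameter $\varrho$. By Kirszbraun's theorem this
map has a 1-Lipschitz extension $g$, and $w(g(U))\ge\varrho\,(n/2\pi)^{1/2}$.
\end{proof}

We can now identify the exponent.

\begin{thm}\label{main}
Suppose that $\lambda_k\asymp k^{-1-2a}$ with $a>0$, and let $U$ be any nonempty bounded
set. Then, for the class of problems satisfying (E1),
\[
\sup\{\alpha:\ \Err_n=O(n^{-\alpha})\}=a+\min\{a,\;b(U),\;\tfrac12\}.
\]
The same formula holds for $\Err_n^0$.
\end{thm}
\begin{proof}
Lemma~\ref{taylor} gives $\Err_n=O(n^{-a})$, which is the required upper bound when
$b(U)=0$. Otherwise (E2) holds, after enlarging $\kappa$, for every positive
$\beta<\min\{a,b(U),1/2\}$. Then \eqref{up1} gives $\Err_n=O(n^{-a-\beta+\nu})$.

Conversely, $\Err_n\ge\Err_n^0$. The first bound of Lemma~\ref{lower} is at least a
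constant times $\max\{n^{-2a},n^{-a-1/2}\}$. The third shows that
$n^{a+\beta}\Err_n^0$ is unbounded for every $\beta>b(U)$.
\end{proof}

\begin{rk}
No other choice of $n$ linear coordinates of the noise avoids the threshold $1/2$. If
$\Pi$ is a linear operator of rank at most $n$, the vectors $\tilde e_k$ can be chosen in
its kernel. Then $\Pi M^+=\Pi M^-$, and the first bound of Lemma~\ref{lower} holds with
$\Pi$ in place of $P_n$.
\end{rk}

\begin{rk}
Domination cannot be weakened to $\ip{\Q(t)e_k}{e_k}\le\lambda_k$. Let
$X=M=W\sum_k\lambda_k^{1/2}e_k$ for a single Brownian motion $W$, and let $\tilde e$ be the
unit vector in the direction of $\sum_{k>n}\lambda_k^{1/2}e_k$. For $\ell=0$ and
$h(x)=c\ip x{e_1}\ip x{\tilde e}/(1+|x|^2)$, the error is of the strong order
$\rho_n^{1/2}$.
\end{rk}

\section{Exact orders for additive noise}\label{sec6}
For constant $G$ and $w(U)<\infty$, a different argument avoids the loss $n^\nu$. We do
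not know whether this loss can be avoided for general $G$.

For a square integrable random vector $\xi$ in a Hilbert space, define Fernique's
functional
\[
\w(\xi)=\sup_\gamma\E\ip\xi\gamma .
\]
Here $\gamma$ runs over standard Gaussian vectors of finite dimensional subspaces, defined
on extensions of the probability space and coupled with $\xi$ in any way.

\begin{lem}\label{width}
(i) The functional $\w$ is sublinear, even, invariant under constant shifts and lower
semicontinuous on $L^2$. It satisfies $\w(\int\xi_t\,dt)\le\int\w(\xi_t)\,dt$ and
$\w(\E[\xi|\mathcal G])\le\w(\xi)$. If $\xi\in U$, then $\w(\xi)\le w(U)$.

(ii) If $g$ is a Lipschitz map from a subset of a Hilbert space into a Hilbert space, and
$\xi$ takes values in that subset, then $\w(g(\xi))\le\operatorname{Lip}(g)\,\w(\xi)$.

(iii) If $M$ is dominated by $\Q$, then $\w(M(t))\le\tr\Q^{1/2}$.

(iv) If $\Lambda$ has covariance density $\sigma^2\le\tau^2\Id$ for a constant $\tau>0$,
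then $|\E\ip\xi{\Lambda(1)}|\le\tau\,\w(\xi)$.
\end{lem}
\begin{proof}
(i) Only the conditional expectation needs comment. Given a coupling of $\gamma$ with
$\zeta=\E[\xi|\mathcal G]$, redraw $\gamma$ from its conditional law given $\zeta$,
using independent randomness. The new vector $\gamma'$ satisfies
$\E\ip\xi{\gamma'}=\E\ip\zeta\gamma$.

(ii) By Kirszbraun's theorem we may suppose that $g$ is defined everywhere. Let first
$\xi$ be uniform on a list $x_1,\dots,x_d$, with repetitions allowed. Liu's tensorization
principle (\cite{Liu}, \cite[Proposition~3.1]{vH}) states that
\[
\w(\xi)=\lim_{l\to\infty}\frac1{ld}\,\E\max_{(y_i)}\sum_{i\le ld}\ip{y_i}{\gamma_i}.
\]
The maximum is over all orderings of $l$ copies of the list, and the $\gamma_i$ are
independent standard Gaussian vectors in its span. The same formula holds for the list
$g(x_1),\dots,g(x_d)$. Since
$\sum_i|g(y_i)-g(y_i')|^2\le\operatorname{Lip}(g)^2\sum_i|y_i-y_i'|^2$, the
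Sudakov--Fernique inequality gives the claim. In general, realize $\xi$ on $[0,1]$ and let
$\xi_j$ be its dyadic conditional expectations. By (i),
\[
\w(g(\xi))\le\liminf_j\w(g(\xi_j))\le\operatorname{Lip}(g)\liminf_j\w(\xi_j)
\le\operatorname{Lip}(g)\,\w(\xi).
\]

(iii) We have $\w(M^k(t)e_k)\le\|M^k(t)\|_2\le\lambda_k^{1/2}$. Now use (i).

(iv) Let $\Pi$ be an orthogonal projection of finite rank, and let $W$ be an independent
Brownian motion in its range. By L\'evy's theorem,
$\Pi\Lambda+\int(\tau^2\Pi-\Pi\sigma^2\Pi)^{1/2}dW$ is $\tau$ times a Brownian motion. The
added integral is orthogonal to $\xi$, so $|\E\ip\xi{\Pi\Lambda(1)}|\le\tau\w(\xi)$. Let
$\Pi$ increase to $\Id$.
\end{proof}

\begin{thm}\label{main2}
Suppose (E1), that $G$ is constant and that $w(U)<\infty$. For every $M$ dominated by
$\Q$ and every admissible $u$,
\begin{align}
\E\int_0^1\tr\Gamma^{1/2}(t)\,dt&\le C\big(w(U)+\tr\Q^{1/2}\big),\label{add1}\\
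|J(u;M)-J(u;P_nM)|&\le C\lambda_{n+1}^{1/2}\Big(w(U)+\sum_{k\le n}\lambda_k^{1/2}\Big)
+C\rho_n .\label{add2}
\end{align}
If $\lambda_k\asymp k^{-1-2a}$, then as $n\to\infty$
\[
\Err_n^0\asymp
\begin{cases}
n^{-2a},&0<a<1/2,\\
n^{-1}\log n,&a=1/2,\\
n^{-a-1/2},&a>1/2 .
\end{cases}
\]
For such eigenvalues with $a>1/2$, the bound $\Err_n^0=O(n^{-a-1/2})$ fails for every
bounded $U$ with $w(U)=\infty$.
\end{thm}
\begin{proof}
Put $w_0=w(U)+\tr\Q^{1/2}$, and suppose first that $w_0<\infty$. Let $X^j$ be the Picard
iterates of \eqref{sde}, starting from $x_0$. By Lemma~\ref{width},
\[
\w(X^{j+1}(t))\le Cw_0+C\int_0^t\w(X^j(s))\,ds .
\]
Induction and lower semicontinuity give $\sup_t\w(X(t))\le Cw_0$.

Since $G$ is constant, $\nabla_xH=\nabla_x\ell(x,u)+F_x(x,u)^*y$. The process $Y$ is the
$L^2$ limit of the iterates given by $Y^0=0$ and
\[
Y^{j+1}(t)=\E\Big[\nabla h(X(1))+\int_t^1\nabla_xH(X,u,Y^j)\,ds\;\Big|\;\mathcal F_t\Big].
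\]
These iterates are bounded by $(1+\kappa)e^\kappa$. For $y$ in this ball, $\nabla_xH$ is
Lipschitz in $(x,u,y)$. Hence
\[
\w(Y^{j+1}(t))\le Cw_0+C\int_t^1\w(Y^j(s))\,ds,
\]
and so $\sup_t\w(Y(t))\le Cw_0$. By \eqref{bsde},
$\Y(1)=Y(1)-Y(0)+\int_0^1\nabla_xH\,dt$. Therefore
\begin{equation}\label{wY}
\w(\Y(1))\le Cw_0 .
\end{equation}

Lemma~\ref{dual} and Lemma~\ref{width}(iv) now give
$\E\int_0^1\sum_{k\le m}\mu_k^{1/2}dt\le Cw_0$ for every $m$. This proves \eqref{add1},
which is trivial if $w_0=\infty$.

For \eqref{add2}, apply \eqref{wY} to the system driven by $P_nM$, with $P_n\Q$ in place
of $\Q$. The covariance density of $\Lambda_n$ is at most $\kappa^2\lambda_{n+1}\Id$. The
same two lemmas therefore bound $|\bar\I(\Lambda_n)|$ by the first term in \eqref{add2},
and Lemma~\ref{taylor} completes the estimate.

The three orders follow from \eqref{add2} and the first bound of Lemma~\ref{lower}.
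Finally, take for $g$ in the second bound of that lemma the orthogonal projection onto a
fixed finite dimensional subspace of $\mathcal O$. Letting $n\to\infty$ and then varying
the subspace gives $\liminf_n\lambda_{2n}^{-1/2}\Err_n^0\ge c\,w(U)$, which proves the last
assertion.
\end{proof}

The covariances of the martingales $M^\pm$ in Lemma~\ref{lower} are not diagonal in the
basis $(e_k)$. The first example shows that a scalar random volatility is enough to
produce the threshold.

\begin{ex}\label{ex1}
Let $\lambda_k\asymp k^{-1-2a}$, let $W$ be a $\Q$-Wiener process, and put
$\zeta=\ip{W(1/2)}{e_{n+1}}$. Let $\alpha(t)=1/2$ if $t>1/2$ and $\zeta>0$, and
$\alpha(t)=1$ otherwise. Take $X=M=\int\alpha^{1/2}dW$, so that $\Q(t)=\alpha(t)\Q$. Let
$\ell=0$ and $h(x)=c\cos\ip x{e_1}\sin\ip x{e_{n+1}}$. Then $J^*(P_nM)=0$. With
$\bar\lambda=(\lambda_1+\lambda_{n+1})/4$, conditioning on $\mathcal F_{1/2}$ gives
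\[
J^*(M)=c\,e^{-\lambda_1/4}\big(e^{-\bar\lambda/2}-e^{-\bar\lambda}\big)\,
\E[1_{\{\zeta>0\}}\sin\zeta]\asymp n^{-a-1/2}.
\]
\end{ex}

The second example shows that no decay of the $\lambda_k$ can give a power of $m$ below
$-1$ in \eqref{up2}. It also shows that the trace in \eqref{add1} cannot be replaced by a
Schatten quasi-norm of index less than $1$.

\begin{ex}\label{ex2}
We construct a problem with a single control value and one dimensional additive noise.
The noise will write a random message into the state, and $N$ will carry the forecasts of
this message.

A \emph{message} is a pair $i=(d,S)$, where $d\ge1$ and $S\subset\{1,\dots,2d\}$ contains
exactly one of $2j-1$ and $2j$ for each $j\le d$. There are $2^d$ messages for each $d$.
Let the filtration be generated by independent Brownian motions $W$, $W'$ and $W^i$, one
for each message. Let $\iota$ be a function of $W'(1/2)-W'(1/4)$ with
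$\mathbb P(\iota=i)=6\pi^{-2}d^{-2}2^{-d}$. We say that $i$ is \emph{sent} if $\iota=i$
and $W^i(1/4)>0$.

Choose disjoint intervals $I_{d,j}\subset(1/2,1)$, $j\le2d$, of length $\tau_d=d^{-3}/8$.
Put $\alpha=1$ on $\bigcup_{j\in S}I_{d,j}$ if $(d,S)$ is sent, and $\alpha=0$ otherwise.
Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$, and put
$\chi_{d,j}(t)=\tau_d^3\chi((t-I_{d,j}^-)/\tau_d)$. Let $\omega\in C_c^\infty(\mathbb R)$
satisfy $\omega(z)=z$ on $[-2,2]$. The state has orthonormal coordinates
$(\vartheta,z,(x_{d,j}),(y_i))$, starts at $0$, and solves
\[
d\vartheta=dt,\qquad dz=\alpha\,dW,\qquad
dx_{d,j}=\chi_{d,j}'(\vartheta)\,\omega(z)\,dt,\qquad dy_i=0 .
\]
Thus $G=\Id$, and $M=\int\alpha\,dW$ points along the $z$-axis. The drift and its
derivative are Lipschitz, since the $\chi_{d,j}$ have disjoint supports and uniformly
bounded third derivatives.

If $\alpha=0$ on $I_{d,j}$, then $x_{d,j}(1)=0$. If $\alpha=1$ there and $\sup|z|\le2$,
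then $x_{d,j}(1)=-\int\chi_{d,j}\,dW$. This integral is Gaussian with standard deviation
$\tau_d^{7/2}$. Put $\delta_d=\tau_d^{7/2}/(4d)$. Take smooth functions
$\psi_0,\psi_1:\mathbb R\to[0,1]$ with disjoint supports, such that $\psi_0(0)=1$ and
$\psi_1=1$ outside $(-1,1)$. Let $\ell=0$ and
\[
\phi_i=\prod_{j\in S}\psi_1(x_{d,j}/\delta_d)
\prod_{j\le2d,\;j\notin S}\psi_0(x_{d,j}/\delta_d),\qquad
h=\sum_id^{-4}\delta_d^2\,\phi_i\sin y_i .
\]
For fixed $d$ the $\phi_i$ have disjoint supports, and their first two derivatives are
$O(d^2\delta_d^{-2})$. So (E1) holds for some $\kappa$.

The variable $\phi_i(X(1))$ vanishes unless $i$ is sent. Given that $i$ is sent, it equals
$1$ with probability at least $1/2$. Indeed, $\mathbb P(\sup|z|>2)\le1/4$ by Doob's
inequality, and each of the $d$ Gaussian integrals has modulus less than $\delta_d$ with
probability at most $1/(4d)$.

The drift does not depend on $y_i$. Hence the $y_i$-coordinate of $Y(t)$ is
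$\E[\partial_{y_i}h(X(1))|\mathcal F_t]$. For $t<1/4$ it equals
\[
a_i\,\mathsf N\big(W^i(t)/\sqrt{1/4-t}\,\big),\qquad a_i\ge c\,d^{-29}2^{-d},
\]
where $a_i$ is a constant and $\mathsf N$ is the standard normal distribution function. So
the compression of $\Gamma(t)$ to the $y$-coordinates is diagonal. Fix $t\in(0,1/4)$. By
the Borel--Cantelli lemma, almost surely, for all large $d$ at least half of the $2^d$
messages satisfy $|W^i(t)|\le1$. The min-max principle gives, for a.e.\ $t<1/4$, almost
surely,
\[
\mu_m^{1/2}(t)\ge c(t)\,m^{-1}(\log m)^{-29}\qquad\text{for all large }m .
\]
Since $M=0$ on $[0,1/2]$, we have $\Y=N$ there. These eigenvalues therefore belong
entirely to the orthogonal martingale.
\end{ex}

\end{document}
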